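# On the isolation forest in high dimension: from support detection to data depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The isolation forest is commonly applied to data with many features and few observations per tree, whereas its theory is essentially univariate. We determine the path lengths of the original algorithm with error bounds that do not depend on the dimension $d$. A transition occurs when $d$ is of order $\log n$, where $n$ is the number of observations per tree. Below it, the normalized path length is asymptotically constant inside the support. Above it, the path length converges to an explicit data depth. In latent variable models this is the depth of the point within the latent class that fits it best, and the forest orders the observations of each class as the depth does. Under arbitrary dependence, a local version of the limit holds at all but a bounded number of scales of $n$. These results assume conditional densities bounded above and below. For a signal observed in Gaussian noise, path lengths grow as $(\log n)^{3/2}$ and measure the distance from the point to the set of signals.

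**Keywords**—Anomaly detection, Isolation forest, Data depth, High dimension, Latent variable model, Scoring rule.

## 1 Introduction

An observation may be considered abnormal because it falls where the density is low, or because it lies far from the center of the data, as measured by a data depth (Chandola et al., 2009; Zuo & Serfling, 2000). The isolation forest of Liu et al. (2008, 2012) was designed without reference to either idea. It partitions the sample by random axis-parallel splits and regards a point as abnormal when few splits suffice to isolate it. It is among the most widely used detectors, and it is routinely run on tens or hundreds of features with only 256 observations per tree.

What the method estimates is understood in dimension one. Pelletier (2024) derived the average heights exactly (see also Morales et al., 2022). He proved that, after division by $\log n$, they tend to 2 inside the support and to 1 on its boundary, and he obtained an analogue for grids in fixed dimension. He reports having expected a data depth in the limit, or at least a function of the density, but only the support remained. His result on grids also suggested that performance deteriorates with the dimension. Zheng et al. (2026) and Jain et al. (2026) have since identified the bounded second-order term in dimension one. The latter list multivariate trees and the usual height limit as open problems.

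These limits keep $d$ fixed while $n$ grows. A path has of the order of $\log n$ nodes, so every feature is then split many times along it. In applications $\log n$ is about 5.5, and most features are split once or not at all. To our knowledge, the limit of the scoring function in this regime was not known.

In this paper we show that it is a data depth. We first obtain a formula for the height that is valid in every dimension and under arbitrary dependence, provided the conditional densities are bounded above and below (Theorem 3). When $d\ll\log n$ it gives the constant 2 (Corollary 4). For latent variable models we evaluate it in all regimes (Theorem 5). When $d\gg\log n$, the height divided by $\log n$ converges to the largest depth of the point among the latent classes. A single tree can therefore detect anomalies that have the same support and the same marginals as the normal data, with a sample size that need not grow with $d$ (Corollary 6).

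Depths within a class differ only by order $d^{-1/2}$, and we prove that the forest follows the depth at this scale too (Theorem 7). We then remove the latent structure (Theorem 8) and treat Gaussian noise, for which the order of the height changes (Theorem 9). Theorems 3, 5, 7 and 9 also cover the algorithm with its default height limit.

The closest precursors of our limit are the mass estimates of Ting et al. (2013) and the half-space mass of Chen et al. (2015). These come from other algorithms, which average the mass on the query's side of a random split, and they are concave and maximal at a median. Our proofs use several known ideas:

- data-independent random partitions (Biau et al., 2008);
- the renewal description of depths in random trees (Devroye, 1998);
- concentration through monotonicity (Aldous, 2016);
- the asymptotics of misspecified mixtures (Berk, 1966);
- decorrelation by conditioning on a few random coordinates (Montanari, 2008; Raghavendra & Tan, 2012).

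Section 2 sets the notation. Section 3 couples the tree with a data-free partition, and Section 4 gives the general formula. The limit depth is introduced in Section 5, and the asymptotic results are stated in Section 6. Section 7 is a discussion. The proofs are in Section 8, with two auxiliary lemmas in the Appendix.

## 2 Isolation forest

Let $X_1,\dots,X_n$, with $n\ge3$, be independent with law $P$ on $\mathbb R^d$, and write $x^{(j)}$ for the $j$th coordinate of $x$. At a node that contains at least two observations, an isolation tree draws a coordinate uniformly. It then draws a split value uniformly between the smallest and largest values of that coordinate in the node. We denote by $h_n(x)$ the height of the leaf whose cell contains $x$.

By default, Liu et al. (2008) stop the tree at height $L=\lceil\log_2n\rceil$. For a leaf with $N$ observations they add to the height the quantity
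$$w(N)=2\sum_{i<N}\frac1i-\frac{2(N-1)}N=2\log N+O(1).$$
We denote this corrected height by $h_n^\star(x)$. A forest averages the heights over several trees, and its anomaly score is a decreasing function of the average. With subsampling, $n$ is the subsample size. Test points are fixed or independent of the sample.

Except in Section 6.4, we make the following assumption.

**(A)** *$P$ has a positive density on $[0,1]^d$. For every $j$, the conditional density of the $j$th coordinate given all the others takes its values in $[1/\kappa,\kappa]$.*

The algorithm commutes with affine changes of each coordinate, so the cube may be replaced by any box. A point outside the cube has the height of its projection. Assumption (A) is stable under mixing and allows the joint density to vary by a factor exponential in $d$. It holds for Markov random fields with bounded local fields, and for mixtures whose components are nearly mutually singular.

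If two boxes $B,B'\subset[0,1]^d$ differ in a single side, equal to $I$ and $I'$ respectively, then (A) gives
$$\kappa^{-2}\frac{|I'|}{|I|}\le\frac{P(B')}{P(B)}\le\kappa^2\frac{|I'|}{|I|}.\tag{1}$$

We write $\ell=\log n$, and $\|\cdot\|_p$ for the $L^p$ norm over all sources of randomness. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\kappa$ and may change from line to line. In particular, they do not depend on $d$, $n$ or $x$.

## 3 Isolation tree: from data-dependent to data-free splits

Let $(J_k,U_k,U_k')_{k\ge1}$ be independent and uniform on $\{1,\dots,d\}\times(0,1)^2$, independent of the sample. Set $V_k=U_k\wedge(1-U_k)$.

The *free cells* of $x\in[0,1]^d$ start from $R_0=[0,1]^d$. The box $R_k=R_k(x)$ is obtained by cutting side $J_k$ of $R_{k-1}$ at relative position $U_k$ and keeping the piece that contains $x$. Define
$$Z_k=-\log P(R_k),\qquad \Phi_k(x)=\mathbb E Z_k,\qquad T=\min\{k:Z_k\ge\ell\}.$$

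**Lemma 1.** *Under (A), for all $x$, all $k\ge1$ and all $t>0$,*
$$\kappa^{-2}V_k\le Z_k-Z_{k-1}\le\log(\kappa^2/V_k),\tag{2}$$
$$\mathbb P(|Z_k-\Phi_k(x)|>t)\le2\exp\left(-\frac{ct^2}{k+t}\right).\tag{3}$$

We build the path of $x$ in the isolation tree from the same variables. Let $B_k$ be its cell at height $k$ and $N_k$ the number of observations in it. Both are kept constant once $N_k=1$.

At step $k$, let $[a,b]$ be the range of coordinate $J_k$ in the current node. Propose the point at relative position $U_k$ in side $J_k$ of $B_{k-1}$. Use it as the split value if it lies in $(a,b)$, and use $a+U_k'(b-a)$ otherwise. The split value is uniform on $(a,b)$, so for each $x$ the path has the correct law. Note that its first $k$ steps depend on $x$ only through the coordinates $J_1,\dots,J_k$.

**Proposition 2.** *Under (A), for all $x$ and all $t>0$,*
$$\mathbb P(|h_n(x)-T|>t)+\mathbb P\big(|h_n^\star(x)-T\wedge L-2(\ell-Z_L)_+|>t\big)\le Ce^{-ct}.$$
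*Moreover, $\mathbb P(h_n(x)>k)\le ne^{-ck}$ for all integers $k\ge0$.*

Thus the dependence of the splits on the data affects only a bounded number of levels, in any dimension.

## 4 The isolation forest heights in arbitrary dimension

Extend $k\mapsto\Phi_k(x)$ to $[0,\infty)$ by linear interpolation. By (2) its slopes lie in $[c,C]$. Hence the equation $\Phi_k(x)=\ell$ has a unique solution $k_n(x)$, and $c\ell\le k_n(x)\le C\ell$.

**Theorem 3.** *Assume (A). For all $n\ge3$, $d\ge1$ and $x\in[0,1]^d$, each of the variables*
$$T-k_n(x),\qquad h_n(x)-k_n(x),\qquad h_n^\star(x)-k_n(x)\wedge L-2(\ell-\Phi_L(x))_+$$
*exceeds $t$ in absolute value with probability at most $C\exp(-ct^2/(\ell+t))$. In particular, their $L^4$ norms are at most $C\sqrt\ell$.*

By Minkowski's inequality, the norm bounds carry over to forests with any number of trees, grown on the same sample or on subsamples. The same remark applies to Corollary 4 and Theorem 5.

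**Corollary 4.** *Under (A), for $x\in(0,1)^d$,*
$$\left\|\frac{h_n(x)}\ell-2\right\|_2\le\frac C{\sqrt\ell}+\frac C\ell\sum_{j=1}^d\left|\log\big(x^{(j)}(1-x^{(j)})\big)\right|.$$

The univariate limit of Pelletier (2024) therefore persists, away from the boundary, as long as $d=o(\log n)$.

## 5 The limit depth

For a distribution function $F$, and for a law $Q$ with marginal distribution functions $F_1,\dots,F_d$, define
$$\rho(F,y)=-\int_{-\infty}^y\log(1-F(u))\,du-\int_y^\infty\log F(u)\,du,$$
$$\Lambda(x;Q)=\frac1d\sum_{j=1}^d\rho(F_j,x^{(j)}),\qquad D(x;Q)=\frac1{\Lambda(x;Q)}.$$
The function $\rho$ is the continuous ranked logarithmic score used in forecasting (Matheson & Winkler, 1976; Tödter & Ahrens, 2012). For the laws considered here,
$$\frac{\partial\rho}{\partial y}(F,y)=\log\frac{F(y)}{1-F(y)}.\tag{4}$$

Hence $\Lambda(\cdot;Q)$ is strictly convex. The function $D(\cdot;Q)$ has convex upper level sets, is maximal at the coordinatewise median, decreases along rays from that point, and determines the marginals of $Q$. It is a data depth of coordinatewise type, like that of Fraiman and Muniz (2001), and like theirs it is not rotation invariant.

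Let $\eta$ be the binary entropy and $\mathrm{kl}$ the binary Kullback–Leibler divergence. If $Y$ has law $\tilde Q$ with marginals $\tilde F_j$, Fubini's theorem gives
$$\mathbb E\Lambda(Y;Q)=\mathcal E(\tilde Q)+\mathcal K(\tilde Q,Q),\tag{5}$$
where
$$\mathcal E(\tilde Q)=\frac1d\sum_j\int\eta(\tilde F_j(u))\,du,\qquad \mathcal K(\tilde Q,Q)=\frac1d\sum_j\int\mathrm{kl}(\tilde F_j(u),F_j(u))\,du.$$
The first term measures dispersion. By Pinsker's inequality, the second is at least $\frac2d\sum_j\int(\tilde F_j-F_j)^2$.

To describe the transition, let $I_m(y)$ be the $m$th free cell of $y\in[0,1]$ in dimension one, and write $F(I)$ for the mass of an interval $I$. Set
$$s_m(F,y)=-\mathbb E\log F(I_m(y)),\qquad S_t(F,y)=\sum_{m\ge0}e^{-t}\frac{t^m}{m!}s_m(F,y).$$
Then $s_0=0$ and $s_1=\rho$.

## 6 Asymptotic analysis

### 6.1 Latent variable models

**(M)** *$P=\int_\Theta Q_\theta\,\pi(d\theta)$, where $Q_\theta$ is the product of laws $F_{\theta,j}$ on $[0,1]$ with densities $f_{\theta,j}$ valued in $[1/\kappa,\kappa]$. Writing $|\theta-\theta'|=\max_j\|\log f_{\theta,j}-\log f_{\theta',j}\|_\infty$, there is $q\ge1$ such that*
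$$\pi\{\theta':|\theta-\theta'|\le\epsilon\}\ge\epsilon^q\qquad\text{for all }\theta\in\Theta,\ 0<\epsilon\le1/2.\tag{6}$$

Assumption (M) implies (A). It covers independent features and finite mixtures with weights at least $2^{-q}$. It also covers nonlinear factor models in which the log-densities are uniformly Lipschitz in a factor whose density is bounded below on a cube of fixed dimension.

Put
$$\Lambda(x)=\inf_{\theta}\Lambda(x;Q_\theta),\qquad \psi(v)=\min\left(\frac1v,\frac1{\log2}\right)+2\left(1-\frac v{\log2}\right)_+ .$$
The function $\psi$ is strictly decreasing.

**Theorem 5.** *Assume (M), and let $\varepsilon_n=\sqrt{q\log\log n/\log n}$. The following bounds hold for all $n\ge3$, $d\ge1$ and $x\in[0,1]^d$.*

*(i) Let $\tau_n(x)$ be the unique solution $\tau$ of $\inf_\theta\sum_jS_\tau(F_{\theta,j},x^{(j)})=\ell$. Then*
$$\|h_n(x)-d\,\tau_n(x)\|_2\le C\varepsilon_n\ell .$$

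*(ii) We have*
$$\left\|\frac{h_n(x)}\ell-\sup_\theta D(x;Q_\theta)\right\|_2+\left\|\frac{h_n^\star(x)}\ell-\psi(\Lambda(x))\right\|_2\le C\left(\varepsilon_n+\frac\ell d\right).$$

The transition occurs exactly at $d\asymp\log n$. To see this, take $P$ uniform and $x$ the center of the cube. Then $h_n(x)/\ell$ tends to 2 if $d/\ell\to0$, and to $1/(1-\log2)\approx3.26$ if $d/\ell\to\infty$. If $d/\ell$ has a positive finite limit, then $h_n(x)/\ell$ has a limit strictly between these two values (Section 8.4).

**Corollary 6.** *Assume (M) with $\kappa$ and $q$ fixed, and let $n\to\infty$ and $d/\ell\to\infty$. If $Y$ has a product law $\tilde Q$ on $[0,1]^d$, then*
$$\frac\ell{h_n(Y)}-\mathcal E(\tilde Q)-\inf_\theta\mathcal K(\tilde Q,Q_\theta)\to0\quad\text{in probability.}$$

A normal observation from class $\theta$ gives the value $\mathcal E(Q_\theta)$. An anomaly is thus separated from the normal data at first order when its dispersion, plus its divergence from the nearest class, exceeds the dispersion of every class by a fixed margin.

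For example, let $P=(Q_++Q_-)/2$, where all the marginals of $Q_\pm$ have density $1\pm(y-1/2)$. Let $\tilde Q$ be uniform on the cube, so that it has the same support and the same marginals as $P$. By symmetry and the strict concavity of $\eta$, we have $\mathcal E(Q_\pm)<1/2=\mathcal E(\tilde Q)$. One tree, thresholded at $2\log n$, then distinguishes a draw from $\tilde Q$ from a draw from $P$ with vanishing error. This holds however slowly $n$ grows relative to $d$.

### 6.2 Ranking within a class

The depths of two observations from the same class differ by order $d^{-1/2}$, which may be far smaller than the error in Theorem 5. The forest nevertheless resolves this difference. Let $\bar h_n(x)=\mathbb Eh_n(x)$ and $\bar h_n^\star(x)=\mathbb Eh_n^\star(x)$.

**Theorem 7.** *Assume (M) with $\kappa$ and $q$ fixed, and let $n\to\infty$ and $d/\ell\to\infty$. Let $Q=Q_\theta$ for any $\theta$, possibly depending on $n$, and let $X\sim Q$. Then $c/d\le\mathbb V[\Lambda(X;Q)]\le C/d$, and*
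$$\mathbb V\left[\bar h_n(X)+\frac\ell{\mathcal E(Q)^2}\Lambda(X;Q)\right]+\mathbb V\left[\bar h_n^\star(X)+2L\,\Lambda(X;Q)\right]=o\left(\frac{\ell^2}d\right).$$

*Let $\hat h$ be the average of $h_n$, or of $h_n^\star$, over $M$ trees. The trees are grown on independently drawn uniform subsamples of size $n$ from an IID sample of size $N$. If $\min(M,N/n)\,\ell/d\to\infty$ and $X'$ is an independent copy of $X$, then*
$$\mathbb P\Big(\big(\hat h(X)-\hat h(X')\big)\big(D(X;Q)-D(X';Q)\big)>0\Big)\to1 .$$

In particular, with independent features, Kendall's rank correlation between the average height and the depth tends to one.

### 6.3 Arbitrary dependence

Without a latent model, the classes can be supplied by a random partition. Let $A_m(x)$ be the set of points of the cube that lie on the same side as $x$ of the $m$ hyperplanes $\{y:y^{(J_i)}=U_i\}$, $i\le m$. For $X\sim P$, set
$$e_m=\mathbb E\,\Lambda\big(X;P(\cdot\mid A_m(X))\big).$$
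This is the conditional entropy of the side on which $X$ falls for a new hyperplane, given its sides for the first $m$. Hence $\log2\ge e_0\ge e_1\ge\dots\ge0$.

**Theorem 8.** *Assume (A). There is $b\ge2$, depending only on $\kappa$, such that for $X\sim P$ and every integer $0\le m\le\min(\ell,d/2)$,*
$$\mathbb E\left|\frac{h_n(X)}\ell-D\big(X;P(\cdot\mid A_m(X))\big)\right|\le C\left(\sqrt{e_m-e_{\lceil b\ell\rceil}}+\frac m\ell+\frac1{\sqrt\ell}+\frac\ell d\right).$$

*Consequently, for $0<\epsilon\le1/2$ and $m=\lfloor\epsilon\ell\rfloor$, the left-hand side is at most $C\epsilon$ whenever $\epsilon^{-2}\le\ell\le\epsilon d$, except for at most $C\epsilon^{-2}\log(1/\epsilon)$ values of $\lfloor\log\log n\rfloor$.*

The number of exceptional scales is bounded independently of $P$ and $d$. At every other scale, a small fraction of the splits suffices to determine a cluster, and the height is the depth of the point within that cluster. This is a local depth in the spirit of Paindaveine and Van Bever (2013).

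### 6.4 Gaussian noise

Now let $P=\int_\Theta Q_\theta\,\pi(d\theta)$, where $Q_\theta=\mathcal N(\theta,I_d)$ and $\Theta\subset[-\kappa,\kappa]^d$. Assume (6), with $|\cdot|$ the supremum norm. By equivariance, the features may also have arbitrary unknown locations and scales. With $G$ the standard normal distribution function,
$$\Lambda(x)=\inf_{\theta\in\Theta}\frac1d\sum_{j=1}^d\rho\big(G,x^{(j)}-\theta^{(j)}\big).$$

**Theorem 9.** *Let $\kappa$ and $q$ be fixed, and let $n\to\infty$ and $d/\ell^3\to\infty$. For any sequence of test points such that $\frac1d\sum_j(x^{(j)})^6$ is bounded,*
$$\frac{h_n(x)}{\ell^{3/2}}-\frac{4\sqrt2}{3\Lambda(x)}\to0\qquad\text{and}\qquad\frac{L+2\ell-h_n^\star(x)}{\sqrt\ell}-\frac{\Lambda(x)}{\sqrt2\,\log2}\to0$$
*in probability.*

To interpret this, let $x=s+\xi$, with $s\in[-\kappa,\kappa]^d$ and $\xi\sim\mathcal N(0,I_d)$. The law of large numbers, applied on a finite net of $\Theta$, gives
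$$\Lambda(x)=\bar\rho(0)+\inf_\theta\frac1d\sum_j\big(\bar\rho(s^{(j)}-\theta^{(j)})-\bar\rho(0)\big)+o_{\mathbb P}(1),\qquad\bar\rho(a)=\mathbb E\rho(G,a+\xi^{(1)}).$$
The function $\bar\rho$ is even and has a positive second derivative, so $\bar\rho(a)-\bar\rho(0)$ is of order $a^2$ on bounded sets. All normal observations thus have the same height at first order. A point is separated from them at this order exactly when the mean square distance from $s$ to $\Theta$ stays away from zero. The forest therefore acts as a reconstruction-error detector, although it never fits $\Theta$.

## 7 Discussion

**What the forest misses.** With independent features and $d\gg\log n$, the upper level sets of the limit are convex. The coordinatewise median then has the largest limiting height, even if it lies in a valley between two modes of every feature. Corollary 6 shows a second limitation. Anomalies that are much less dispersed than the normal data can have greater heights than the normal data.

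**Scoring normalization.** The usual normalization $w(n)\sim2\log n$ matches the heights in the regime of Corollary 4. In high dimension, the observations of class $\theta$ have height close to $\log n/\mathcal E(Q_\theta)$ under (M), and of order $(\log n)^{3/2}$ under Gaussian noise. A fixed threshold on the normalized score therefore has no universal meaning there.

**Scope.** Assumption (A) excludes discrete features and non-rectangular supports. Theorem 8 concerns points drawn from $P$, which may include a contaminating component, but not arbitrary test points. We do not claim that the condition $d\gg\log^3n$ in Theorem 9 is sharp. The rates are logarithmic in $n$, and we have not assessed the accuracy of the limits at $n=256$.

## 8 Proofs

### 8.1 Proof of Lemma 1

By (1), each of the two pieces of $R_{k-1}$ carries a fraction at least $\kappa^{-2}V_k$ of its mass. This gives (2).

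For a box $B\ni x$, let $\Gamma_m(B)$ be the expectation of $-\log P(B')$, where $B'$ is obtained from $B$ by $m$ free steps. Then $(\Gamma_{k-s}(R_s))_{0\le s\le k}$ is a martingale that goes from $\Phi_k(x)$ to $Z_k$. Its $s$th increment is the conditionally centered version of
$$\Delta_s=\Gamma_{k-s}(R_s)-\Gamma_{k-s}(R_{s-1}).$$

Suppose that step $s$ cuts the side $I$, in coordinate $j$, at the point $u$, and keeps $I'$. Run the chains started at $R_s$ and at $R_{s-1}$ with the same variables. They differ only in side $j$. By (1), $\Delta_s$ is within $2\log\kappa$ of an average over $m$ of $g_m(I')-g_m(I)$, in the notation of Lemma 10. That lemma gives
$$|\Delta_s|\le C+C\log\big(|I|/|u-x^{(j)}|\big).$$

The conditional probability that $|u-x^{(j)}|\le v|I|$ is at most $2v$. The martingale increments therefore have conditional moment generating functions bounded by $e^{C\lambda^2}$ for $|\lambda|\le c$. Chernoff's bound gives (3). ∎

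### 8.2 Proof of Proposition 2

Let $N_k'$ be the number of observations in $R_k$. Given the free cells, it is binomial with mean $\mu_k=nP(R_k)$. Let $\sigma$ be the first step $k$ at which one of the two pieces of $R_{k-1}$ contains no observation. All earlier proposals are accepted, so $B_k=R_k$ for $k<\sigma$, and $h_n(x)\ge\sigma-1$. Set $W=N_{\sigma-1}$.

**The free phase.** For $A\ge1$, let $T_A=\min\{k:\mu_k\le A\}$, so that $T_1=T$. By (2), for integers $t\ge0$,
$$\mathbb E\mu_{T_A+t}\le Ae^{-ct}.\tag{7}$$

Given the free cells up to $R_{k-1}$, step $k$ produces an empty piece with probability at most
$$2\,\mathbb E\big[e^{-\mu_{k-1}V_k/\kappa^2}\mid\mu_{k-1}\big]\le\frac{4\kappa^2}{\mu_{k-1}}.$$
By (2), the expected number of $k$ for which $Z_k$ lies in a given interval of length one is at most $C$. Therefore
$$\mathbb P(\sigma\le T_A)\le4\kappa^2\,\mathbb E\sum_k\mu_k^{-1}\mathbf 1\{\mu_k>A\}\le C/A .$$

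On $\{\sigma>T_A\}$ we have $W\le N'_{T_A}$. Together with (7) and Markov's inequality, this gives
$$\mathbb P(W>A^2)\le C/A,\qquad\mathbb P(T>\sigma-1+t)\le C/A+Ae^{-ct}.$$
Also, $\mathbb P(\sigma-1\ge T+t)\le\mathbb P(N'_{T+t}\ge1)\le e^{-ct}$. Taking $A=e^{ct/2}$ shows that $\log W$ and $|\sigma-1-T|$ have tails bounded by $Ce^{-ct}$.

**Contraction of the node size.** Let $\mathcal F_k$ be generated, for $s\le k$, by $(J_s,U_s,U_s')$, the cell $B_s$, the set of indices of the observations in $B_s$, and the event $\{\sigma=s\}$. We claim that
$$\mathbb E[N_{k+1}-1\mid\mathcal F_k]\le\left(1-\frac1{4\kappa^2}\right)(N_k-1).\tag{8}$$

Suppose that $N_k\ge2$ and $J_{k+1}=j$. Exactly one of the two observations that are extreme in coordinate $j$ is kept. Fix $i$. Condition on $\mathcal F_k$, on all data entries except $X_i^{(j)}$, and on the event that $X_i$ is in $B_k$ and is not one of these two extremes.

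Let $(a,b)$ be the range of coordinate $j$ in the node. Moving $X_i^{(j)}$ inside $(a,b)$ changes no range, split or membership at any ancestor, because the two extreme observations belong to all the ancestors. The conditional law of $X_i^{(j)}$ is thus its law given the other coordinates of $X_i$, restricted to $(a,b)$. By (A), its density is at least $\kappa^{-2}/(b-a)$.

The next split is uniform on $(a,b)$ and independent of $X_i^{(j)}$. It therefore discards $X_i$ with probability at least $\kappa^{-2}\mathbb EV_1=1/(4\kappa^2)$. Summing over $i$ proves (8).

**Conclusion.** By (8), $\mathbb P(h_n(x)>k)\le\mathbb E[N_k-1]\le ne^{-ck}$. Since $\sigma$ is a stopping time, we also have
$$\mathbb P(h_n(x)>\sigma+t\mid\mathcal F_\sigma)\le We^{-ct}.$$
With the tail bounds of the free phase, this proves the assertion on $h_n(x)-T$.

Next, $h_n^\star(x)=h_n(x)\wedge L+2\log N_L+O(1)$. If $L<\sigma$ then $N_L=N_L'$, and otherwise both are at most $W$. Hence $|\log N_L-\log(N_L'\vee1)|\le\log W$.

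Finally, let $K$ be binomial with mean $\mu$, and let $t\ge1$. Markov's inequality gives $\mathbb P(K>e^t(\mu\vee1))\le e^{-t}$. The event $K\vee1<e^{-t}(\mu\vee1)$ requires $\mu>e^t$ and $K<\mu/2$, so by Chebyshev's inequality it has probability at most $4e^{-t}$. Since $\log(\mu_L\vee1)=(\ell-Z_L)_+$, the assertion on $h_n^\star$ follows. ∎

### 8.3 Proofs of Theorem 3 and Corollary 4

We have $\{T>k\}=\{Z_k<\ell\}$ and $|\Phi_k(x)-\ell|\ge c|k-k_n(x)|$. Applying (3) at the integers nearest to $k_n(x)\pm t$ gives the bound on $T-k_n(x)$. The other two bounds of Theorem 3 follow from Proposition 2 and from (3) at $k=L$.

For Corollary 4, applying (1) to each side gives $|Z_k+\log\mathrm{vol}(R_k)|\le2d\log\kappa$. Apply Lemma 10(ii) to each side, conditionally on the number of times it is cut. Since $|\log(y(1-y))|\ge\log4$, we obtain
$$|\Phi_k(x)-k/2|\le C\sum_j\left|\log\big(x^{(j)}(1-x^{(j)})\big)\right|.$$
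It remains to take $k=k_n(x)$ and use Theorem 3. ∎

### 8.4 Proofs of Theorem 5 and Corollary 6

Let $Z_k^\theta$ and $\Phi_k^\theta$ be defined with $Q_\theta$ in place of $P$. We may assume $\varepsilon_n\le1$, since the bounds are otherwise immediate.

**Reduction to one class.** At most $k$ sides of $R_k$ have been cut, so $|Z_k^\theta-Z_k^{\theta'}|\le k|\theta-\theta'|$. Using (6) with $\epsilon=1/(2k)$, we get, for every $\theta$,
$$\inf_{\theta'}Z_k^{\theta'}\le Z_k\le Z_k^\theta+q\log(2k)+1 .\tag{9}$$

By (6), a maximal set of parameters at mutual distances larger than $1/k$ has at most $(2k)^q$ elements. Replacing $\Theta$ by this set changes the infimum in (9) by at most 1. A union bound in (3) then yields
$$\left|\Phi_k(x)-\inf_\theta\Phi_k^\theta(x)\right|\le C\sqrt{kq\log(2k)}+Cq\log(2k).\tag{10}$$
For $k\le C\ell$, the right-hand side is at most $C\varepsilon_n\ell$.

**Statement (i).** Let $\nu$ be Poisson with mean $k$. After $\nu$ steps, each side has been cut a Poisson number of times with mean $k/d$. Hence
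$$\sum_jS_{k/d}(F_{\theta,j},x^{(j)})=\mathbb E\Phi^\theta_\nu(x)=\Phi_k^\theta(x)+O(\sqrt k).$$
As a function of $k$, the left-hand side has slopes in $[c,C]$, and so does its infimum over $\theta$. Thus $\tau_n(x)$ is well defined, and (10) gives $|k_n(x)-d\tau_n(x)|\le C\varepsilon_n\ell$. Theorem 3 concludes.

**Statement (ii).** By (2) in dimension one, $c\le\rho\le C$ and $|s_m-m\rho|\le Cm(m-1)$. The number of cuts in each side is binomial with parameters $k$ and $1/d$. Hence
$$\Phi_k^\theta(x)=\sum_{j=1}^d\left(\frac kd\,\rho(F_{\theta,j},x^{(j)})+r_j(x^{(j)})\right),\qquad\|r_j\|_\infty\le\frac{Ck^2}{d^2}.\tag{11}$$
With (10), this gives $|\Phi_k(x)-k\Lambda(x)|\le C\varepsilon_n\ell+C\ell^2/d$ for $k\le C\ell$. We take $k=k_n(x)$ and $k=L$, and apply Theorem 3.

**The center of the cube.** Let $F$ be uniform, so that $\rho(F,y)=1-\eta(y)$. The increment $s_{m+1}(F,1/2)-s_m(F,1/2)$ is the mean of $1-\eta$ at the relative position of $1/2$ in $I_m(1/2)$. It is at least $1-\log2$, strictly so for $m\ge1$. Lemma 10(ii) with $v_0=2$ gives $s_m(F,1/2)<m/2$ for $m\ge1$. Hence
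$$(1-\log2)t<S_t(F,1/2)<t/2\qquad\text{for all }t>0.$$
If $\ell/d\to\lambda\in(0,\infty)$, statement (i) gives $h_n(x)/\ell\to\tau/\lambda$, where $S_\tau(F,1/2)=\lambda$. This proves the claim made after Theorem 5.

**Corollary 6.** The variable $\Lambda(Y;Q_\theta)$ is an average of $d$ bounded independent terms, and it is 1-Lipschitz in $\theta$. By (6), $\Theta$ has nets whose sizes do not depend on $d$. Hence $\sup_\theta|\Lambda(Y;Q_\theta)-\mathbb E\Lambda(Y;Q_\theta)|\to0$ in probability. The result follows from (5) and statement (ii). ∎

### 8.5 Proof of Theorem 7

Here constants may depend on $q$. All the processes of Section 3 are evaluated at $x=X$. Write $\mathcal E=\mathcal E(Q)$, $h=h_n(X)$ and $Y_k=-\log Q(R_k)$. Since $F_{\theta,j}(u)\le\kappa u$, we have $c\le\mathcal E\le\log2-c$.

Let $k^*$ be the first integer with $\mathbb EY_{k^*}\ge\ell$. Then $\mathbb EY_{k^*}=\ell+O(1)$, and $k^*\sim\ell/\mathcal E$ by (5) and (11). Let $K=\lceil C_0\ell\rceil$, with $C_0$ large enough that $K\ge2k^*$ and that the last bound of Proposition 2 is at most $1/n$ at $k=K$.

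The plan is to linearize the height of one tree up to an error $o(\sqrt\ell)$. Lemma 11 then shows that averaging over trees multiplies the standard deviation of this error by a factor of order $\sqrt{\ell/d}$.

**Replacing $P$ by $Q$.** Let $\mathcal G_k$ be generated by $(J_s,U_s,R_s)_{s\le k}$. Given $\mathcal G_k$, the law of $X$ is $Q(\cdot\mid R_k)$. Thus $P(R_k)/Q(R_k)$ is a nonnegative martingale with mean one, and $\mathbb P(\sup_k(Y_k-Z_k)>t)\le e^{-t}$. Together with (9), this gives
$$\Big\|\max_{k\le K}|Z_k-Y_k|\Big\|_4\le C\log\ell .\tag{12}$$

**Moment bounds.** The variable $\mathbb E[Y_{k^*}\mid X]=\Phi_{k^*}^\theta(X)$ is a sum of $d$ independent terms of size $O(\ell/d)$. Its centered $L^4$ norm is thus $O(\ell/\sqrt d)=O(\sqrt\ell)$. By (3) and (12), both $Y_{k^*}-\ell$ and $Z_{k^*}-\ell$ are $O(\sqrt\ell)$ in $L^4$.

By Jensen's inequality the same holds for $\Phi_{k^*}(X)-\ell$, and therefore for $k_n(X)-k^*$. Theorem 3 then gives
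$$\|T-k^*\|_4+\|h-k^*\|_4\le C\sqrt\ell .\tag{13}$$

**Linearization.** The conditional mean of $Y_{k+1}-Y_k$ given $\mathcal G_k$ is an average over the $d$ sides of terms in $[0,\log2]$. A side $j$ that has not been cut contributes $\int\eta(F_{\theta,j})$. This conditional mean is thus within $k/d$ of $\mathcal E$. By (2), the centered increments have bounded variances.

For fixed $a>0$, Doob's inequality therefore gives
$$\max_{|k-k^*|\le a\sqrt\ell}|Y_k-Y_{k^*}-\mathcal E(k-k^*)|=O(\sqrt\ell\,K/d)+O_{\mathbb P}(\ell^{1/4})=o_{\mathbb P}(\sqrt\ell).$$
By (13), the same estimate holds at $k=T$.

On $\{T\le K\}$, (2) gives $0\le Z_T-\ell\le\max_{k\le K}\log(\kappa^2/V_k)=O_{\mathbb P}(\log\ell)$. By (12), $Y_T=\ell+O_{\mathbb P}(\log\ell)$. By Proposition 2, $h=T+O_{\mathbb P}(1)$. It follows that
$$\xi:=\mathcal E(h\wedge K-k^*)+Y_{k^*}-\ell=o_{\mathbb P}(\sqrt\ell).$$
Since $\xi/\sqrt\ell$ is bounded in $L^4$, we conclude that $\mathbb E\xi^2=o(\ell)$.

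**Averaging.** The variable $\xi$ depends on $X$ only through the coordinates $J_1,\dots,J_K$. By Lemma 11, $\mathbb V[\mathbb E[\xi\mid X]]=o(\ell^2/d)$.

Write $h-h\wedge K=\sum_{k\ge K}\mathbf 1\{h>k\}$, and apply Lemma 11 to each term. The standard deviation of $\mathbb E[h-h\wedge K\mid X]$ is at most
$$\sum_{k\ge K}\sqrt{(k/d)\,ne^{-ck}}=o(d^{-1/2}).$$
Therefore $\mathcal E\,\bar h_n(X)+\Phi^\theta_{k^*}(X)$ has variance $o(\ell^2/d)$.

By (11), $\Phi^\theta_{k^*}(X)-k^*\Lambda(X;Q)$ has variance $O(\ell^4/d^3)=o(\ell^2/d)$. Since $k^*\sim\ell/\mathcal E$ and $\mathbb V[\Lambda(X;Q)]\le C/d$, the assertion on $\bar h_n$ follows.

**The height limit.** For large $n$ we have $k^*-L\ge c\ell$, so $\mathbb P(T\le L)\to0$ by (13). The variables $(L-T)_+$ and $(Z_L-\ell)_+$ vanish when $T>L$. They are bounded by $|T-k^*|$ and $|Z_{k^*}-\ell|$ respectively, so they are $o(\sqrt\ell)$ in $L^2$.

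Proposition 2 and (12) now show that $h_n^\star(X)-L-2\ell+2Y_L$ is $o(\sqrt\ell)$ in $L^2$. Lemma 11 and (11) give the assertion on $\bar h_n^\star$ as before.

**Ranking.** By (4), the function $v\mapsto\rho(F_{\theta,j},F_{\theta,j}^{-1}(v))$ has derivative at least $(\log2)/\kappa$ on $[2/3,1)$. Each term $\rho(F_{\theta,j},X^{(j)})$ therefore has variance at least $c$, which gives the lower bound on $\mathbb V[\Lambda(X;Q)]$. By the Berry–Esseen theorem,
$$\mathbb P\big(\sqrt d\,|\Lambda(X;Q)-\Lambda(X';Q)|\le a\big)\le Ca+Cd^{-1/2}.$$

For fixed $x$, Theorem 3 and the variance bound for $U$-statistics (Hoeffding, 1948) give
$$\mathbb V[\hat h(x)]\le C\ell\left(\frac1M+\frac nN\right)=o(\ell^2/d).$$
Hence $\hat h(X)-\hat h(X')$ equals a negative multiple, of order $\ell$, of $\Lambda(X;Q)-\Lambda(X';Q)$, up to an error $o_{\mathbb P}(\ell/\sqrt d)$. The last assertion follows. ∎

### 8.6 Proof of Theorem 8

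Choose $b\ge2$ such that $k_n(x)\le b\ell$ for all $x$, and put $k=\lceil b\ell\rceil$. Let $\Psi_i(x)=-\mathbb E\log P(A_i(x))$.

The boxes $A_i(x)$ and $R_i(x)$ have the same sides, except those cut $\nu\ge2$ times. For such a side, the expectation of minus the log-length is at most $C\nu$ in both boxes. For $R_i$ this is (2) in dimension one. For $A_i$ it holds because the length is at least the distance from $x^{(j)}$ to the nearest cut. By (1),
$$|\Phi_i(x)-\Psi_i(x)|\le Ci^2/d .\tag{14}$$

Let $\lambda_i=\Lambda(X;P(\cdot\mid A_i(X)))$ and $\bar\lambda_i=\mathbb E[\lambda_i\mid X]$. Then $\bar\lambda_i=\Psi_{i+1}(X)-\Psi_i(X)$. By (1), $\lambda_i\le C$. Also $\lambda_m\ge c$, since at least half of the sides of $A_m(X)$ are uncut.

Draw one more independent hyperplane, let $H$ be its side containing $X$, and set $p_i=P(H\mid A_i(X))$. Then $\lambda_i$ is the mean of $-\log p_i$ over this hyperplane. For $m\le i\le k$, the quantity $\mathbb E\log(p_i/p_m)=e_m-e_i$ is an average of Kullback–Leibler divergences between Bernoulli laws.

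Following Barron (1986), we use $|\log r|\le\log r+2(1/r-1)_+$ and Pinsker's inequality to obtain
$$\mathbb E|\lambda_i-\lambda_m|\le\mathbb E|\log(p_i/p_m)|\le e_m-e_i+\sqrt{2(e_m-e_i)}\le3\delta,\qquad\delta:=\sqrt{e_m-e_k}.$$

Let $\lambda_m'$ be defined as $\lambda_m$, but from the hyperplanes $m+1,\dots,2m$. By exchangeability, both $\lambda_m$ and $\lambda_m'$ are within $3\delta$ of $\lambda_{2m}$ in $L^1$. They are independent and identically distributed given $X$, so $\mathbb E|\lambda_m-\bar\lambda_m|\le6\delta$. Hence $\mathbb E|\bar\lambda_i-\lambda_m|\le9\delta$ for $m\le i\le k$.

Summing over $i$ and using (14) gives
$$\mathbb E\max_{i\le k}|\Phi_i(X)-i\lambda_m|\le C(k\delta+m+k^2/d).$$
We evaluate the interpolated function at $k_n(X)$, divide by $\ell\lambda_m$, and apply Theorem 3. This proves the first assertion.

If $\lfloor\log\log n\rfloor=s$ and $m=\lfloor\epsilon\ell\rfloor$, then $\delta^2$ is at most
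$$e_{\lfloor\epsilon\exp(s)\rfloor}-e_{\lceil b\exp(s+1)\rceil}.$$
When these differences are summed over $s\ge0$, each decrement $e_i-e_{i+1}$ is counted at most $C\log(1/\epsilon)$ times. The decrements add up to at most $\log2$. So at most $C\epsilon^{-2}\log(1/\epsilon)$ of the differences exceed $\epsilon^2$, which proves the second assertion. ∎

### 8.7 Proof of Theorem 9

Fix $\delta\in(0,1/4)$, and then $\epsilon>0$ small relative to $\delta$. Constants may depend on the bound on the sixth moment of $x$, but not on $\delta$ or $\epsilon$. We take $n$ large given both. Note that $c\le\Lambda(x)\le C$.

Let $K=\lceil C_1\ell^{3/2}\rceil$, with $C_1$ chosen below, and let $A=\sqrt{\delta\ell}/2$. Let $\tau$ be the first $k$ with $N_k\le n^{2\delta}$. For $k\le\tau$, define
$$r_k=\sqrt{2\log N_{k-1}},\qquad t_k=\sum_{i\le k}\frac1{2r_i}.$$

By (6), there is a $2\epsilon$-net $\{\theta_g\}$ of $\Theta$ with at most $\epsilon^{-q}$ elements. Group $g$ consists of the observations whose signal is within $2\epsilon$ of $\theta_g$. The groups cover the sample. With probability tending to one, each has at least $n\epsilon^q/2$ members.

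Let $\mathcal F_k$ be generated by all the signals, the first $k$ splits, and the columns $J_1,\dots,J_k$ of the data.

**Regular steps.** Call step $k\le\tau\wedge K$ *regular* if the following three conditions hold.

- The coordinate $J_k$ has not been used before, and $|x^{(J_k)}|\le A$.
- The range $[a_k,b_k]$ of this coordinate in the node satisfies $-a_k,\,b_k\in[(1-\epsilon)r_k,(1+\epsilon)r_k]$.
- For each group with at least $n^\delta$ members in the node, the empirical distribution function of their $J_k$th coordinates is uniformly within $n^{-\delta/3}$ of its mean given $\mathcal F_{k-1}$ and $J_k$.

The first condition fails with conditional probability at most $K/d+C/A^6$. When it holds, the values in the node are conditionally independent normal variables with means in $[-\kappa,\kappa]$. The other two conditions then fail with probability at most a negative power of $n$. This follows from Gaussian tail bounds, and from Hoeffding's inequality on a grid of $n$ quantiles. Since $K^2/d+K/A^6\to0$, all these steps are regular with probability tending to one.

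**Survival of a group.** Consider a regular step with coordinate $j$ and split value $u$. Put $s=1$ if $x^{(j)}\le u$ and $s=-1$ otherwise. An observation with signal $\theta$ falls on the side of $x$ with probability $G(s(u-\theta^{(j)}))$, for a fixed threshold $u$. This probability is at least $G(-A-\kappa)\ge n^{-\delta/6}$. Define
$$\zeta_{k,g}^\pm=-\log G\big(s(u-\theta_g^{(j)})\mp2\epsilon\big),$$
and set $\zeta_{k,g}^\pm=0$ at all other steps.

The third condition is uniform in $u$. So, for a group with at least $n^\delta$ members in the node, the logarithm of the surviving fraction lies between $-\zeta_{k,g}^+$ and $-\zeta_{k,g}^-$, up to $O(n^{-\delta/6})$.

Let $\gamma(z)=-\int_z^\infty\log G$ and $z=x^{(j)}-\theta_g^{(j)}$. As a function of $u$, $\zeta^\pm_{k,g}$ has integral over $\mathbb R$ equal to
$$\gamma(z\mp2\epsilon)+\gamma(-z\mp2\epsilon)=\rho(G,z)+O(\epsilon(1+z^2)).$$
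This integral is at most $C(1+|z|^3)$, and the integral of the square is at most $C(1+|z|^5)$.

The region $|u|>(1-\epsilon)r_k$ contributes $o(1)$ to the first integral, because $r_k\ge4A$. The coordinates excluded by the first condition form a vanishing fraction. By the Cauchy–Schwarz inequality, they contribute $o(1)$ to its average over $j$. Regularity does not depend on the split value, which is uniform on $[a_k,b_k]$. Hence, for $k\le\tau\wedge K$,
$$\mathbb E[\zeta_{k,g}^\pm\mid\mathcal F_{k-1}]=\frac{\Lambda(x;Q_{\theta_g})+O(\epsilon)}{2r_k},\qquad\mathbb E[(\zeta_{k,g}^\pm)^2\mid\mathcal F_{k-1}]\le\frac C{r_k}.$$

Divide the $k$th centered variable by $t_k+\sqrt\ell$, which is $\mathcal F_{k-1}$-measurable. The resulting martingale has variance at most $C/\sqrt\ell$. By Doob's inequality and summation by parts, with probability tending to one,
$$\Big|\sum_{i\le k}\zeta_{i,g}^\pm-\Lambda(x;Q_{\theta_g})\,t_k\Big|\le C\epsilon(t_k+\sqrt\ell)\tag{15}$$
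for all $g$, both signs and all $k\le\tau\wedge K$. We work on the intersection of the events obtained so far.

**The node size.** Write $\Lambda=\Lambda(x)$, so that $\Lambda\le\min_g\Lambda(x;Q_{\theta_g})\le\Lambda+C\epsilon$. For $k<\tau$ with $k\le K$, the largest group in the node has at least $\epsilon^qN_k>n^\delta$ members. It had at least that many at all earlier steps. By (15),
$$\log N_k\le\ell-\Lambda t_k+C\epsilon(t_k+\sqrt\ell).\tag{16}$$
This forces $t_k\le C\ell$. Since $t_k\ge k/\sqrt{8\ell}$, it follows that $\tau\le K$ if $C_1$ is large enough.

Now follow a group that minimizes $\Lambda(x;Q_{\theta_g})$. By induction on $k\le\tau$, the logarithm of its size in the node is at least
$$\ell-\Lambda t_k-C\epsilon(t_k+\sqrt\ell).\tag{17}$$
Indeed, for $k<\tau$, (16) shows that this quantity is at least $2\delta\ell-C\epsilon\ell>\delta\ell$, so the survival estimate applies at the next step.

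Applying (16) at $\tau-1$ and (17) at $\tau$ gives $\Lambda t_\tau=(1-2\delta)\ell+O(\epsilon\ell)$. For $t\in[t_{k-1},t_k]$, the same bounds give $2r_k=\sqrt{8(\ell-\Lambda t)}+O(\sqrt{\epsilon\ell})$. Consequently,
$$\tau=\sum_{k\le\tau}2r_k(t_k-t_{k-1})=\frac{4\sqrt2}{3\Lambda}\big(1-(2\delta)^{3/2}\big)\ell^{3/2}+O(\sqrt\epsilon\,\ell^{3/2}).\tag{18}$$

**The last levels.** Consider a step that uses a new coordinate. The range in the node is at most $C\sqrt\ell$ with conditional probability at least $0.9$. Two given observations differ by at least $1/2$ in this coordinate with conditional probability at least $0.7$. The split therefore separates them with probability at least $c/\sqrt\ell$.

At step $\tau$ the node contains at most $n^{4\delta}$ pairs. On the event that no coordinate is repeated, the expected number of pairs left after $m$ further steps is at most $n^{4\delta}e^{-cm/\sqrt\ell}$. Repetitions among $O(\ell^{3/2})$ steps have vanishing probability. Hence $0\le h_n(x)-\tau\le C\delta\ell^{3/2}$ with probability tending to one. Letting $\epsilon\to0$ and then $\delta\to0$ in (18) proves the first assertion.

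**The height limit.** By (18), $L<\tau$. We have $t_L\le L/\sqrt{\delta\ell}$, so (17) gives $\log N_k\sim\ell$ uniformly in $k\le L$. Hence $t_L\sim L/\sqrt{8\ell}$. By (16) and (17),
$$\log N_L=\ell-\frac{\Lambda L}{\sqrt{8\ell}}+O(\epsilon\sqrt\ell).$$
Since $h_n^\star(x)=L+2\log N_L+O(1)$ and $L\sim\ell/\log2$, the second assertion follows. ∎

## A Auxiliary results

Fix $y$, and let $I_0\supset I_1\supset\cdots$ be obtained by repeatedly cutting at a uniform point and keeping the piece that contains $y$. Set $g_m(I)=\mathbb E[-\log|I_m|\mid I_0=I]$.

**Lemma 10.** *(i) Let $I'$ be the piece of $I$ that contains $y$ after a cut at $u$. Then, for all $m$,*
$$0\le g_m(I')-g_m(I)\le C+C\log(|I|/|u-y|).$$

*(ii) Let $I_0=[0,1]$ and $y\in(0,1)$. Let $\alpha_m$ and $\beta_m$ be the distances from $y$ to the endpoints of $I_m$, and set $v_m=|I_m|/\sqrt{\alpha_m\beta_m}\ge2$. Then*
$$g_m([0,1])=\frac m2+\log v_0-\mathbb E\log v_m\qquad\text{and}\qquad\mathbb Ev_m\le2v_0 .$$
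*In particular, $-\log2\le g_m([0,1])-m/2\le\log v_0$.*

*Proof.* (i) Two chains started from nested intervals can be coupled so that they stay nested. Use the cut of the larger interval for both when it falls in the smaller one, and otherwise cut the smaller one independently. Thus $g_m$ decreases as the interval grows, which gives the first inequality.

Start the chain at $I$, and let $\nu$ be the first time at which $I_\nu\subset I'$. Before that time, its length is at least $|u-y|$. Since $\mathbb E|I_i|\le(3/4)^i|I|$, we have $\mathbb P(\nu>i)\le(3/4)^i|I|/|u-y|$. Hence $\mathbb E\nu\le C+C\log(|I|/|u-y|)$.

Each step increases $-\log|I_i|$ by at most an independent copy of $\log(1/V_1)$. By monotonicity, the strong Markov property and Wald's identity,
$$g_m(I')\le\mathbb Eg_m(I_\nu)=\mathbb E[-\log|I_{\nu+m}|]\le g_m(I)+C\,\mathbb E\nu .$$

(ii) Each cut multiplies one of $\alpha_m,\beta_m$ by a uniform variable, and it selects $\alpha_m$ with probability $\alpha_m/|I_m|$. Hence $\mathbb E\log(\alpha_m\beta_m)=\log(y(1-y))-m$, which gives the identity.

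Write $v_m=\sqrt{\alpha_m/\beta_m}+\sqrt{\beta_m/\alpha_m}$. Using $\mathbb E\sqrt U=2/3$ and $\mathbb EU^{-1/2}=2$ for $U$ uniform, we obtain
$$\mathbb E[v_{m+1}\mid I_m]=\frac23v_m+\frac8{3v_m}\le\frac23v_m+\frac43 .$$
Thus $\mathbb Ev_m\le\max(v_0,4)\le2v_0$, and the last assertion follows by Jensen's inequality. ∎

The next lemma is a form of the variance drop inequality (Hoeffding, 1948; Madiman & Barron, 2007).

**Lemma 11.** *Let $X$ have independent coordinates, and let $\omega$ be independent of $X$. Let $J_1,\dots,J_k$ be functions of $\omega$, each uniform on $\{1,\dots,d\}$. Suppose that $\xi(X,\omega)$ is square integrable and depends on $X$ only through the coordinates $J_1,\dots,J_k$. Then*
$$\mathbb V[\mathbb E[\xi\mid X]]\le\frac kd\,\mathbb E\xi^2 .$$

*Proof.* For fixed $\omega$, let $\xi=\sum_S\xi_S$ be the orthogonal Hoeffding decomposition in $X$, indexed by the subsets $S$ of $\{1,\dots,d\}$. The term $\xi_S$ vanishes unless $S\subset\{J_1,\dots,J_k\}$. For $S\ne\emptyset$, this event has probability at most $k/d$. By the Cauchy–Schwarz inequality,
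$$\mathbb E\big[\mathbb E[\xi_S\mid X]^2\big]\le\frac kd\,\mathbb E\xi_S^2 .$$
The variables $\mathbb E[\xi_S\mid X]$ form the Hoeffding decomposition of $\mathbb E[\xi\mid X]$. Summing over $S\ne\emptyset$ completes the proof. ∎
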